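\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ab}{abs}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\Iv}{\mathbf{I}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Mv}{\mathbf{M}}
\newcommand{\Qv}{\mathbf{Q}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\pv}{\mathbf{p}}
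\newcommand{\qv}{\mathbf{q}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Piv}{\boldsymbol{\Pi}}
\newcommand{\Lambdav}{\boldsymbol{\Lambda}}
\newcommand{\Deltav}{\boldsymbol{\Delta}}
\newcommand{\thetav}{\boldsymbol{\theta}}

\begin{document}
\title{A Short Proof of the Error Bound for Shuffled Linear Regression via Spectral Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffled linear regression (SLR) is the task of inverting a known linear map whose $m$ outputs arrive in an unknown order. Liu and Scaglione estimate this order from $t$ samples by matching the absolute values of $k$ covariance eigenvectors. Their main theorem bounds the probability of a wrong permutation by an explicit quantity of order $1/\sqrt{t}$. We give a short proof of a stronger bound. A mismatch forces the covariance error to be large compared with the smallest distance between two rows of the absolute eigenvector matrix. This gives an exponential bound for a fixed sensing matrix, and averaging over a single pair of rows gives the theorem. The printed statement needs two corrections. First, the Haar distribution of the eigenvectors, which the original proof uses, must be assumed. Second, for $k=1$ the stated dependence on $m$ is false. We give counterexamples for both points. For Haar eigenvectors and every $k\ge2$, we obtain the complete bound, including its exponential factor, with no condition on the sample size.
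\end{abstract}

\section{Introduction}
In ordinary linear regression, one knows which row of the sensing matrix produced each response. When these labels are lost, the problem becomes \emph{shuffled linear regression (SLR)}, or unlabeled sensing \cite{UHV,PWC}. With $t$ samples that share one unknown ordering, the model is
\begin{align}\label{model}
\yv_i=\Piv^\star\Av\xv_i^\star+\nv_i,\quad i=1,\dots,t.
\end{align}
The sensing matrix $\Av\in\Real^{m\times n}$ is known. The permutation matrix $\Piv^\star$, the features $\xv_i^\star\in\Real^n$, and the noise $\nv_i\in\Real^m$ are not.

Liu and Scaglione \cite{LS} estimate $\Piv^\star$ by solving one linear assignment problem built from eigenvectors of the sample covariance. Their main guarantee, \cite[Theorem~2]{LS}, bounds the probability that the estimate differs from $\Piv^\star$. This paper gives a short proof of that guarantee and corrects its hypotheses.

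\subsection{Related Work}
Uniqueness in noiseless SLR was studied in \cite{UHV}, and the limits of noisy permutation recovery in \cite{PWC}. Multiple measurement vectors were treated in \cite{PWC2,ZL}. Ref.~\cite{HRS} determined the sample complexity of a related problem in which two unknown covariance matrices are aligned.

Matching the absolute values of eigenvectors is due to Umeyama \cite{Ume}. Gong and Li \cite{GL} analyzed a version that searches over eigenvector signs, for Gaussian geometric models. The closest result to our bound for fixed $\Av$ is that of Liu, Scaglione, and Wai \cite[Proposition~3]{LSW}. They obtain exponential error decay in blind graph matching when each correct entry of the population similarity matrix is the unique maximum of its column. We need only the weaker condition that the rows of the absolute eigenvector matrix are distinct.

Several ideas in our proof come from earlier work. The minimum separation between features governs permutation recovery in Collier and Dalalyan \cite{CD}. Averaging a sub-Gaussian error bound over random feature positions is used for geometric planted matchings in \cite{KNW,SO}, where the positions are independent. Our eigenvector estimate follows the proof of the Davis--Kahan variant of Yu, Wang, and Samworth \cite{YWS}. The bounded-difference treatment of the sample covariance is due to Shawe-Taylor and Cristianini \cite{STC}; see also \cite{ZB}.

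\subsection{Our Contributions}
The argument in \cite{LS} compares the assignment objective with a signed oracle objective. It then combines a matrix concentration inequality, the Davis--Kahan theorem, a Johnson--Lindenstrauss-type lemma for Haar matrices, and an integral of the product of two tail bounds. We keep the absolute values throughout and condition on $\Av$ first. The results are as follows.
\begin{itemize}
\item For fixed $\Av$, we bound the error probability by an exponential in the squared row separation.
\item For Haar eigenvectors, we average this bound using the density of one row given another. The result implies both bounds of \cite[Theorem~2]{LS} for all $k\ge2$. Neither matrix concentration nor concentration on the orthogonal group is needed. The outside inputs are the Hoffman--Wielandt inequality, McDiarmid's inequality, and the marginal density of a uniform unit vector.
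\item We show that \cite[Theorem~2]{LS} cannot be proved verbatim. It fails for every $k$ without an assumption on $\Av$, and its dependence on $m$ fails for $k=1$ even with Haar eigenvectors.
\end{itemize}

\subsection{Organization and Notations}
Section~\ref{sec2} gives the assumptions, and Section~\ref{sec3} recalls the estimator and the bounds to be proved. Section~\ref{sec4} states our results, and Section~\ref{sec5} concludes. Appendices~\ref{appA} and~\ref{appB} contain the main proof. Appendix~\ref{appC} converts our bounds to the form used in \cite{LS}, and Appendix~\ref{appD} gives the counterexamples.

Vectors and matrices are bold, and $\mathcal{P}_m$ is the set of $m\times m$ permutation matrices. The matrix $\Vv_\Ac$ consists of the columns $\vv_l$ of $\Vv$ with $l\in\Ac$. The entrywise absolute value is $\ab(\cdot)$, and the Euclidean and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_F$. We write $a\lesssim b$ or $b\gtrsim a$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $C$ depends only on the bound $B$ in \eqref{bounded} below.

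\section{Problem Formulation}\label{sec2}
Let $m\ge2$ and fix $\Piv^\star\in\mathcal{P}_m$. Given $\Av$, the features and the noise in \eqref{model} are two independent i.i.d.\ sequences with mean zero and known covariances $\Cv_X$ and $\Cv_N$. With $\Mv\triangleq\Av\Cv_X\Av^T$, the covariance of $\yv_i$ given $\Av$ is
\begin{align}
\Cv_Y=\Piv^\star\Mv(\Piv^\star)^T+\Cv_N.
\end{align}
As in \cite{LS}, we assume throughout that
\begin{align}\label{bounded}
\norm{\yv_i}_2\le B\quad\text{almost surely}.
\end{align}
The implicit constants of \cite{LS} also depend on this bound; see \cite[Appendix~B]{LS}.

\section{Spectral Matching}\label{sec3}
Let $\widehat\Cv_Y=\frac1t\sum_{i=1}^t\yv_i\yv_i^T$, and take the eigendecompositions
\begin{align}
\Mv=\Vv\Lambdav\Vv^T,\qquad \widehat\Cv_Y-\Cv_N=\Uv\widehat\Lambdav\Uv^T,
\end{align}
with eigenvalues $\lambda_j$ and $\hat\lambda_j$ in decreasing order. Choose a set $\Ac$ of $k\ge1$ indices of simple positive eigenvalues of $\Mv$, and let $\delta>0$ satisfy
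\begin{align}\label{gap}
|\lambda_l-\lambda_j|\ge\delta\quad\text{for all } l\in\Ac,\ j\ne l.
\end{align}
Thus $\delta$ is a two-sided spectral gap.\footnote{The gap in \cite[Appendix~A]{LS}, which the proofs there use, also involves both neighbors of $\lambda_l$. Section~III of \cite{LS} writes $\min_{l\in\Ac}(\lambda_l-\lambda_{l+1})$, which satisfies \eqref{gap} when $\Ac=\{1,\dots,k\}$.} Put $\Wv=\ab(\Vv_\Ac)$ and $\Zv=\ab(\Uv_\Ac)$. The estimator of \cite{LS} is
\begin{align}\label{est}
\widehat\Piv\in\argmax_{\Piv\in\mathcal{P}_m}\tr(\Wv\Zv^T\Piv),
\end{align}
with ties broken arbitrarily. Since $\norm{\Piv\Wv}_F^2=\norm{\Zv}_F^2=k$, this is the same as minimizing $\norm{\Zv-\Piv\Wv}_F$.

Theorem~2 of \cite{LS} assumes \eqref{bounded}, rotationally invariant features, and $t\gtrsim mk\ln m/\delta^2$. It asserts that, for an absolute constant $c_0>0$,
\begin{align}\label{LS1}
\Pr(\widehat\Piv\ne\Piv^\star)\lesssim\sqrt{\frac{m^3k^5}{m^3/\ln m+\delta^2t}}\;e^{-\frac{c_0kt}{(m^3/\delta^2+t)\ln m}}.
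\end{align}
For $k\gtrsim\ln m$ and sufficiently large $t\gtrsim m^3k^5/\delta^2$, it also asserts that
\begin{align}\label{LS2}
\Pr(\widehat\Piv\ne\Piv^\star)\lesssim\frac{mk^2}{\delta}\sqrt{\frac{mk}{t}}.
\end{align}

\begin{remark}\label{rem1}
The proof in \cite[Appendix~C]{LS} starts by inferring from the rotational invariance of the features that $\Vv$ is Haar distributed. However, this invariance makes $\Cv_X$ a multiple of $\Iv_n$, so $\Vv$ is an eigenvector matrix of $\Av\Av^T$. The Haar property is therefore an assumption on $\Av$. We treat both a fixed $\Av$ and a random $\Av$ with this property.
\end{remark}

\section{Performance Analysis}\label{sec4}
\subsection{Permutation Estimation Error Analysis}
We first fix the sensing matrix. Let $\wv_1,\dots,\wv_m\in\Real^k$ be the \emph{rows} of $\Wv$, and define their separation by
\begin{align}
\gamma\triangleq\min_{i\ne j}\norm{\wv_i-\wv_j}_2.
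\end{align}

\begin{theorem}[Fixed sensing matrix]\label{thm1}
For every fixed $\Av$, every $t\ge1$, and every $r\ge0$,
\begin{align}\label{tail}
\Pr\big(\norm{(\widehat\Piv-\Piv^\star)\Wv}_F\ge r\big)\le\exp\Big(1-\frac{\delta^2tr^2}{64B^4}\Big).
\end{align}
In particular,
\begin{align}\label{fixed}
\Pr(\widehat\Piv\ne\Piv^\star)\le\exp\Big(1-\frac{\delta^2t\gamma^2}{32B^4}\Big).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appA}.
\end{IEEEproof}

To remove $\gamma$ from the bound, we pass to the distribution used in the proof in \cite{LS}.

\begin{definition}[Haar model]
In the Haar model, $\Lambdav$, $\Ac$, and $\delta$ are fixed, and $\Av$ is random with $\Mv=\Vv\Lambdav\Vv^T$ for a matrix $\Vv$ that is uniform on the orthogonal group. Probabilities are taken over both $\Av$ and the samples.
\end{definition}

After conditioning on $\Lambdav$, this covers every $\Av$ whose law is invariant under left multiplication by orthogonal matrices, provided that $\Ac$ is chosen from the eigenvalues. Standard Gaussian matrices, with or without column normalization, are examples.

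\begin{theorem}[Permutation error probability]\label{thm2}
In the Haar model, let $d$ be any integer with $1\le d\le k$ and $d\le\max\{1,m-3\}$. For every $t\ge1$,
\begin{align}\label{main}
\Pr(\widehat\Piv\ne\Piv^\star)\le2m^2\Big(\frac{64B^4m}{\delta^2t}\Big)^{d/2}.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

For $k\le m-3$, the error probability is thus $\mathcal{O}(t^{-k/2})$. If also $k\ge\ln m$, it is at most $2/m$ once $t\ge64e^6B^4m/\delta^2$. By comparison, \eqref{LS2} is informative only when $t\gtrsim m^3k^5/\delta^2$. The bounds of \cite{LS} now follow by comparing expressions.

\begin{corollary}[The bounds of Liu and Scaglione]\label{cor}
The following statements hold with $c_0=1$, for every $t\ge1$, and without rotational invariance of the features.
\begin{enumerate}
\item[i.] In the Haar model with $k\ge2$, both \eqref{LS1} and \eqref{LS2} hold.
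\item[ii.] In the Haar model with $k=1$, both hold with their right-hand sides multiplied by $m$. Hence \eqref{LS2} holds unchanged under its hypothesis $k\gtrsim\ln m$, which then bounds $m$.
\item[iii.] For fixed $\Av$ with $\gamma>0$ and any $k\ge1$, both hold with a constant that depends only on $B$ and $\gamma$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

\subsection{Necessity of the Corrections}
Corollary~\ref{cor} leaves out fixed matrices with $\gamma=0$, and it loses a factor of $m$ when $k=1$. If $\gamma=0$, exchanging two equal rows of $\Wv$ preserves the objective, so $\Piv^\star$ is never the unique solution of \eqref{est}. The next result shows that the printed theorem is false in both cases.

\begin{proposition}[Counterexamples]\label{prop}
There are instances with bounded measurements and rotationally invariant features that have the following properties.
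\begin{enumerate}
\item[i.] For each $k\ge1$, there is a fixed $\Av$ such that, for every $t$, every estimator has error probability at least $1/2$ for some $\Piv^\star$.
\item[ii.] In the Haar model with $k=1$, $B=2$, $\delta=1$, and $t=m^4$, the error probability of \eqref{est} stays bounded away from zero as $m\to\infty$. The right-hand side of \eqref{LS1} is then at most $m^{-1/2}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appD}.
\end{IEEEproof}

\begin{remark}[Optimality gap]
Expanding the squared norm in \eqref{tail} shows that, with probability at least $1-e^{-\epsilon}$,
\begin{align}\label{optgap}
1-\frac1k\tr(\widehat\Piv^T\Piv^\star\Wv\Wv^T)\le\frac{32B^4(1+\epsilon)}{k\delta^2t}.
\end{align}
Theorem~1 of \cite{LS} states a bound of order $1/\sqrt t$ with $\Vv_\Ac$ in place of $\Wv$. The absolute values cannot be dropped in general. For $\Av=(1,-1)^T$, uniform $\pm1$ features, and no noise, the two permutations produce identically distributed data, and the wrong one has signed gap $2$.
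\end{remark}

\section{Conclusions}\label{sec5}
We derived the error guarantee for spectral matching from one tail bound and one average over a pair of rows. Under the Haar assumption used in the original proof, this gives the theorem of Liu and Scaglione for every $k\ge2$, with a smaller sufficient sample size. For $k=1$, the rate $1/\sqrt t$ remains valid, but the stated power of $m$ does not. We have not determined the best power in that case.

\appendices
\section{Proof of Theorem \ref{thm1}}\label{appA}
We use two classical inequalities.
\begin{itemize}
\item \emph{Hoffman--Wielandt} \cite{HW}: the Euclidean distance between the decreasingly ordered eigenvalue lists of two real symmetric matrices is at most the Frobenius distance between the matrices.
\item \emph{McDiarmid} \cite{McD}: if $F$ is a function of $t$ independent variables that changes by at most $c$ when any one of them is changed, then $\Pr(F\ge\E F+u)\le e^{-2u^2/(tc^2)}$ for $u\ge0$.
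\end{itemize}
Relabel the measurement coordinates so that $\Piv^\star=\Iv_m$, and put $\Deltav=\widehat\Cv_Y-\Cv_Y$. Since $(\Mv+\Deltav)\Uv=\Uv\widehat\Lambdav$, the Hoffman--Wielandt inequality gives
\begin{align}\label{resid}
\norm{\Mv\Uv-\Uv\Lambdav}_F=\norm{\Uv(\widehat\Lambdav-\Lambdav)-\Deltav\Uv}_F\le2\norm{\Deltav}_F.
\end{align}
For $l\in\Ac$, expand $\uv_l$ in the basis $\vv_1,\dots,\vv_m$ and use \eqref{gap}:
\begin{align}\label{column}
\norm{\Mv\uv_l-\lambda_l\uv_l}_2^2&\ge\delta^2\big(1-(\vv_l^T\uv_l)^2\big)\nonumber\\
&\ge\frac{\delta^2}{2}\norm{\ab(\uv_l)-\ab(\vv_l)}_2^2.
\end{align}
The second step holds because $(\vv_l^T\uv_l)^2\le|\vv_l^T\uv_l|\le\ab(\vv_l)^T\ab(\uv_l)$. Summing over $l\in\Ac$ and applying \eqref{resid} gives $\norm{\Zv-\Wv}_F^2\le8\norm{\Deltav}_F^2/\delta^2$. By \eqref{est}, $\widehat\Piv\Wv$ is at least as close to $\Zv$ as $\Wv$ is, so
\begin{align}\label{det}
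\norm{\widehat\Piv\Wv-\Wv}_F^2\le4\norm{\Zv-\Wv}_F^2\le32\norm{\Deltav}_F^2/\delta^2.
\end{align}

Next, independence gives $\E\norm{\Deltav}_F^2\le\E\norm{\yv_1}_2^4/t\le B^4/t$, so $\E\norm{\Deltav}_F\le B^2/\sqrt t$. Replacing one sample changes $\norm{\Deltav}_F$ by at most $\sqrt2B^2/t$, because $\norm{\yv\yv^T-\zv\zv^T}_F^2\le\norm{\yv}_2^4+\norm{\zv}_2^4$. For $s\ge1$, McDiarmid's inequality yields
\begin{align}\label{conc}
\Pr\big(\norm{\Deltav}_F\ge sB^2/\sqrt t\big)\le e^{-(s-1)^2}\le e^{1-s^2/2}.
\end{align}
The last bound is trivially valid for $0\le s<1$ as well. Combining \eqref{det} with \eqref{conc} at $s^2=\delta^2tr^2/(32B^4)$ proves \eqref{tail}.

Finally, a permutation other than the identity moves at least two rows. Thus $\widehat\Piv\ne\Iv_m$ implies $\norm{\widehat\Piv\Wv-\Wv}_F^2\ge2\gamma^2$, and \eqref{fixed} is \eqref{tail} with $r^2=2\gamma^2$.

\section{Proof of Theorem \ref{thm2}}\label{appB}
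We need one estimate on a pair of rows.

\begin{lemma}\label{lem}
Let $\pv,\qv\in\Real^d$ be two distinct rows of a Haar orthogonal $m\times m$ matrix, restricted to the same $d$ fixed columns. If $1\le d\le\max\{1,m-3\}$, then for every $a>0$,
\begin{align}\label{pair}
\E\,e^{-a\norm{\ab(\pv)-\ab(\qv)}_2^2}\le(2m/a)^{d/2}.
\end{align}
\end{lemma}
\begin{IEEEproof}
For $N>d$, the coordinates of a uniform unit vector in $\Real^N$ along $d$ orthonormal directions have the density
\begin{align}\label{density}
f_N(\xv)&=\kappa_N(1-\norm{\xv}_2^2)^{(N-d-2)/2},\quad\norm{\xv}_2<1,\nonumber\\
\kappa_N&=\frac{\Gamma(N/2)}{\pi^{d/2}\,\Gamma((N-d)/2)}\le\Big(\frac{N}{2\pi}\Big)^{d/2}.
\end{align}
The inequality follows from $d$ applications of $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$.

Suppose that $d\le m-3$, and condition on the whole row containing $\pv$. The other row is $\Qv\thetav$, where the columns of $\Qv$ are an orthonormal basis of the orthogonal complement of the first row, and $\thetav$ is a uniform unit vector in $\Real^{m-1}$. Hence $\qv=\Lv\thetav$, where $\Lv$ consists of $d$ rows of $\Qv$ and $\Lv\Lv^T=\Iv_d-\pv\pv^T$. This matrix has determinant $1-\norm{\pv}_2^2$, which is positive almost surely.

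The rows of $(\Lv\Lv^T)^{-1/2}\Lv$ are orthonormal, so $(\Lv\Lv^T)^{-1/2}\qv$ has density $f_{m-1}$. This density is at most $\kappa_{m-1}$ because $d\le m-3$. The conditional density of $\qv$ is therefore at most
\[
h(\pv)\triangleq\kappa_{m-1}(1-\norm{\pv}_2^2)^{-1/2},
\]
and that of $\ab(\qv)$ is at most $2^dh(\pv)$. Now $\pv$ has density $f_m$, and $hf_m=\kappa_mf_{m-1}$, so $\E\,h(\pv)=\kappa_m$. The left-hand side of \eqref{pair} is thus at most
\[
2^d\kappa_m\int_{\Real^d}e^{-a\norm{\xv}_2^2}\,\mathrm{d}\xv=2^d\kappa_m(\pi/a)^{d/2}\le(2m/a)^{d/2}.
\]

Only $d=1$ with $m\in\{2,3\}$ remains. Here $\big||p|-|q|\big|=\min_\pm|p\pm q|$, and each of $p\pm q$ is distributed as $\sqrt2p$, since a column of the matrix is a uniform unit vector. If $\rho^2\sim\chi_m^2$ is independent of $p$, then $\rho p$ is standard normal. By Jensen's inequality in $\rho^2$, the left-hand side of \eqref{pair} is at most
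\[
2\,\E\,e^{-2ap^2}\le2\,\E\,e^{-2a\rho^2p^2/m}=\frac{2}{\sqrt{1+4a/m}}\le\sqrt{\frac ma}.
\]
\end{IEEEproof}

Put $a=\delta^2t/(32B^4)$. Apply \eqref{fixed} conditionally on $\Av$, and then apply Lemma~\ref{lem} to $d$ of the columns in $\Ac$. Discarding the other columns can only decrease distances, so
\begin{align*}
\Pr(\widehat\Piv\ne\Piv^\star)\le e\,\E\,e^{-a\gamma^2}&\le e\sum_{i<j}\E\,e^{-a\norm{\wv_i-\wv_j}_2^2}\\
&\le2m^2(2m/a)^{d/2}.
\end{align*}
This is \eqref{main}.

\section{Proof of Corollary \ref{cor}}\label{appC}
The right-hand side of \eqref{LS1} is at most that of \eqref{LS2}, so we consider only \eqref{LS1}. Write $P=\Pr(\widehat\Piv\ne\Piv^\star)$, $\tau=\delta^2t/m^3$, and $b=64B^4$. With $c_0=1$, the right-hand side of \eqref{LS1} is
\[
R=\sqrt{\frac{k^5}{1/\ln m+\tau}}\;e^{-\frac{k\tau}{(1+\tau)\ln m}}.
\]
Note that $1/\ln m<2$. If $\tau\le1/k$, then $R\ge e^{-2}/\sqrt3$ and there is nothing to prove. If $\tau>1/k$, then $1/\ln m+\tau\le3k\tau$, so $R\ge e^{-2k}/\sqrt{3\tau}$. It therefore suffices to compare $P$ with $e^{-2k}/\sqrt\tau$ for $\tau>1/k$.

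Taking $d=1$ in \eqref{main} gives $P\le2m\sqrt{b/\tau}$. This proves part~ii, and part~i for $m\le4$. For $m\ge5$ and $k\ge2$, take $d=\min\{k,m-3\}\ge2$. Since $m^2\tau\ge d$,
\[
P^2\le P\le2m^2\Big(\frac{b}{m^2\tau}\Big)^{\frac d2}\le\frac{2b}{\tau}\Big(\frac bd\Big)^{\frac{d-2}{2}}\lesssim\frac{e^{-4k}}{\tau}.
\]
The last step uses $k\le d+3$ and $\sup_{d\ge2}e^{4d}(b/d)^{(d-2)/2}<\infty$. This proves part~i.

For part~iii, we have $\delta^2t=m^3\tau\ge(k^2+\tau)/2$. Hence \eqref{fixed} gives $P\le e^{1-\gamma^2(k^2+\tau)/b}$, which is at most $e^{-2k}/\sqrt\tau$ times a constant depending only on $\gamma^2/b$.

\section{Proof of Proposition \ref{prop}}\label{appD}
\emph{Part i.} Form $\Av\in\Real^{(k+1)\times k}$ from $\diag(1,\dots,k)$ by repeating its last row. Let the features be uniform unit vectors, and let the noise be zero. Then $\Mv$ has $k$ simple positive eigenvalues. The identity and the transposition of the two equal rows produce the same data, so any estimator fails with probability at least $1/2$ on one of them.

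\emph{Part ii.} Let $n=1$ and $\Piv^\star=\Iv_m$, and let $\Av=\vv$ be a uniform unit vector. Put $\zv=(1,\dots,1)^T/\sqrt m$ and $\yv_i=x_i\vv+\xi_i\zv$, where the $x_i$ and $\xi_i$ are independent uniform signs. Then $B=2$, $\delta=1$, and
\[
\widehat\Cv_Y-\Cv_N=\vv\vv^T+\beta(\vv\zv^T+\zv\vv^T),\quad\beta=\frac1t\sum_{i=1}^tx_i\xi_i.
\]
Take $t=m^4$ with $m$ large. The event $\mathcal{F}=\{m^{-2}\le\beta\le2m^{-2}\}$ is independent of $\vv$, and its probability has a positive limit by the central limit theorem.

On $\mathcal{F}$, we have $\norm{\Deltav}_F\le4m^{-2}$. Hence $\hat\lambda_1>0$, and by \eqref{resid} and \eqref{column} the leading sample eigenvector $\uv$ can be signed so that $\vv^T\uv\ge1/2$. The equation
\[
\hat\lambda_1\uv=(\vv^T\uv+\beta\,\zv^T\uv)\,\vv+\beta(\vv^T\uv)\,\zv
\]
shows that $\uv$ is proportional to $\vv+\alpha\zv$ with $\alpha\ge\beta/2$. Thus $u_i^2-u_j^2$ is a positive multiple of $(v_i-v_j)(v_i+v_j+2\alpha/\sqrt m)$, where $2\alpha/\sqrt m\ge m^{-5/2}$. Suppose that the event
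\[
\mathcal{E}_{ij}=\{-m^{-5/2}<v_i+v_j<0\}
\]
also occurs. Almost surely, $u_i^2-u_j^2$ and $v_i^2-v_j^2$ then have opposite signs, so $(|u_i|-|u_j|)(|v_i|-|v_j|)<0$. The transposition of $i$ and $j$ is therefore strictly better than the identity in \eqref{est}.

Let $S$ count the events $\mathcal{E}_{ij}$, $i<j$, that occur. By \eqref{density} with $d=1$, the density of $v_i+v_j$ is of order $\sqrt m$ on the interval above, so $\Pr(\mathcal{E}_{ij})\asymp m^{-2}$ and $\E S\asymp1$. For two distinct pairs, the coefficient vectors of the two sums have Gram determinant $3$ or $4$. By \eqref{density} with $d=2$, the joint density of the sums is at most $m$, so both events occur with probability at most $m^{-4}$. Hence $\E S^2\le\E S+1$, and the Cauchy--Schwarz inequality gives
\[
\Pr(\widehat\Piv\ne\Piv^\star)\ge\Pr(\mathcal{F})\Pr(S>0)\ge\Pr(\mathcal{F})\frac{(\E S)^2}{\E S^2}\gtrsim1.
\]

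\end{document}
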